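# Generic stability of convex vector optimization problems without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a separable Banach space ordered by a closed normal cone $K$. We prove that, for a residual set of bounded Hausdorff continuous families $\Gamma(u)$ of closed convex sets, the set $Min(\Gamma(u)|K)$ is nonempty and Hausdorff continuous at every parameter $u$ (Theorem 2.2). The parameter space is arbitrary, the sets need not be weakly compact, and the cone needs neither interior points nor a bounded base. The theorem also holds for Bishop-Phelps cones in all Banach spaces and for the nonnegative cones of $l^\infty$ and $L^\infty[0,1]$.

We also determine the separable spaces $Y$ in which stable convex sets (Definition 1.1) are generic for every closed convex pointed cone. They are those whose dual contains no summing sequence (Theorem 2.3). Separable reflexive spaces and $C[0,1]$ are among them, while $l^1$ and $L^1[0,1]$ are not.

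**Key-words:** stability of minimal points, Hausdorff continuity, strict minimality, Baire category, normal cones, Bishop-Phelps cones

## 1 Introduction

Let $Y$ be a real Banach space with closed unit ball $B$. By a **cone** we mean a closed convex pointed cone $K\ne\{0\}$. It is **normal** if $\|k\|\le C\|k+k'\|$ for some $C$ and all $k,k'\in K$. A point $a\in A$ is **minimal**, $a\in Min(A|K)$, if $A\cap(a-K)=\{a\}$. The set $A$ has the **domination property** (DP) if $A\subset Min(A|K)+K$. We write $d$ for the Hausdorff distance and $\mathcal C$ for the complete metric space of nonempty closed bounded convex subsets of $Y$.

We ask whether a small error in $A$ produces a uniformly small error in the whole of $Min(A|K)$.

**Definition 1.1** *A set $A\in\mathcal C$ is **stable** if $Min(A|K)\neq\emptyset$ and for every $\varepsilon>0$ there is $\rho>0$ such that, whenever $d(A,D)\le\rho$,*

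*(a) $Min(D|K)\subset Min(A|K)+\varepsilon B$ if $D\in\mathcal C$;*

*(b) $Min(A|K)\subset Min(D|K)+\varepsilon B$ if $D$ is closed, not necessarily convex, and has (DP).*

Pointwise forms of (b) were proved by Attouch and Riahi [2] under a compactness assumption, and by Bednarczuk [3] under the assumption that strictly minimal points are dense in $Min(A|K)$. For convex sets, [3] verifies this density when $K$ has a weakly compact base, and notes that the nonnegative cones of $l^p$ and $L^p$, $1<p<\infty$, are not covered. Daniilidis, De Bernardi and Miglierina [5] have since shown that density can fail in $l^2$. For convex problems in finite dimensions see [9].

The usual route to generic stability, as in [10], [16], is Fort's theorem [6], which requires compactness. Generic well-posedness for cones with interior is studied in [13]. The minimal sets considered here are not compact, and we work instead with a uniform version of the density condition of [3].

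We call $a\in A$ **$(\varepsilon,\delta)$-strict** if
$$A\cap(a-K+\delta B)\subset a+\varepsilon B .$$
The point $a$ is **strictly minimal** [3], $a\in SMin(A|K)$, if for each $\varepsilon>0$ this holds with some $\delta>0$. Such points are minimal. Put
$$P=\{f\in Y^*: f\le0\text{ on }K\},\qquad P_1=\{f\in P:\|f\|=1\},\qquad \sigma_A(f)=\sup f(A),$$
$$W(A,\delta)=\{a\in A: f(a)\ge\sigma_A(f)-\delta\text{ for some }f\in P_1\}.$$

**Definition 1.2** *A set $A\in\mathcal C$ is **$(\varepsilon,\delta)$-regular** if it contains a ball of radius $\delta$ and every point of $W(A,\delta)$ lies within $\varepsilon$ of an $(\varepsilon,\delta)$-strict point.*

Regularity persists when $\varepsilon$ increases or $\delta$ decreases. Uniformly convex bodies are regular for every $\varepsilon$ and a suitable $\delta$, but they exist only in superreflexive spaces. Our main task is to construct regular sets in the other spaces.

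**Lemma 1.1** *Let $A\in\mathcal C$ have nonempty interior. Then $Min(A|K)\subset W(A,0)$, and $a-K$ meets $W(A,\delta)$ for all $a\in A$ and $\delta>0$.*

**Proof.** If $b\in A$ and $z\notin\operatorname{int}(A+K)$, separation gives $f\in P_1$ with $f(z)\ge\sigma_A(f)$, so $b\in W(A,\|z-b\|)$. If $b$ is minimal, then $b-k\notin A+K$ for $k\in K\setminus\{0\}$, and we may take $z=b$.

Suppose that $a-K$ misses $W(A,\delta)$, and fix $k\in K$ of norm $\delta$. Then $b-k\in A+K$ for every $b\in A\cap(a-K)$. By induction, $a-nk\in A+K$ for all $n$. Dividing by $n$ and passing to the limit gives $-k\in K$, a contradiction. □

## 2 Basic results

For a set-valued mapping $\Gamma$ on a topological space $U$, write $\mathcal M(u)=Min(\Gamma(u)|K)$. Our starting point is the following theorem.

**Theorem 2.1 (Bednarczuk [3, Theorem 4.2])** *Let $K$ have a weakly compact base. Let $\Gamma(u_0)$ be nonempty, closed and convex, let $\mathcal M(u_0)$ be bounded, and let $\Gamma(u)$ have (DP) near $u_0$. If $\Gamma$ is lower continuous and upper Hausdorff continuous at $u_0$, then $\mathcal M$ is lower continuous at $u_0$.*

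For a sequence $(h_n)$ and a set $E=\{n_1<\dots<n_{2m}\}$ put
$$h_E=\sum_{j=1}^m\big(h_{n_{2j}}-h_{n_{2j-1}}\big).$$
We call $E$ **admissible** if $2m\le n_1$. A **summing sequence** is a bounded sequence which has no weakly convergent subsequence and for which $\|h_E\|$ is bounded over all admissible $E$. The model is the summing basis of $c_0$; compare [8].

Let $\mathcal F(U)$ be the space of Hausdorff continuous mappings $\Gamma:U\to\mathcal C$ with $\bigcup_u\Gamma(u)$ bounded. It is complete in the metric $\sup_u d(\Gamma(u),\Gamma'(u))$.

**Theorem 2.2** *Let $U$ be a nonempty topological space, and assume one of the following:*

*(i) $Y$ is separable and $K$ is normal;*

*(ii) $Y$ is separable and $Y^*$ contains no summing sequence;*

*(iii) $K$ has a bounded base, for instance $K$ is a Bishop-Phelps cone;*

*(iv) $K$ is the nonnegative cone of $Y=l^\infty$ or $Y=L^\infty[0,1]$.*

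*Then every $\Gamma$ in a dense $G_\delta$ subset of $\mathcal F(U)$ has the following properties. All the sets $SMin(\Gamma(u)|K)$ are nonempty. For each $\varepsilon>0$ there is $\rho>0$ such that, for every $u\in U$, every set $D$ with $d(D,\Gamma(u))\le\rho$ and every cone $K'$ with $d(K\cap B,K'\cap B)\le\rho$,*

*(a) $Min(D|K')\subset SMin(\Gamma(u)|K)+\varepsilon B$ if $D\in\mathcal C$;*

*(b) $\mathcal M(u)\subset Min(D|K')+\varepsilon B$ if $D$ has (DP) with respect to $K'$.*

*In particular, each $\Gamma(u)$ is stable, its strictly minimal points are dense in $\mathcal M(u)$, and $\mathcal M$ is Hausdorff continuous at every point of $U$.*

Thus, for generic data, the lower continuity of Theorem 2.1 becomes two-sided and uniform, and the cone may be perturbed as well. The continuity of $\mathcal M$ follows from (a) alone, so it needs no domination assumption.

The condition on $Y^*$ in (ii) is exact.

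**Theorem 2.3** *For a separable Banach space $Y$ the following are equivalent:*

*(i) for every cone, the stable sets are residual in $\mathcal C$;*

*(ii) for every cone, the stable sets are dense in $\mathcal C$;*

*(iii) $Y^*$ contains no summing sequence.*

No subsequence of a summing sequence is equivalent to the unit basis of $l^1$. By Rosenthal's theorem [14], it therefore has a weakly Cauchy subsequence. Hence (iii) holds whenever $Y^*$ is weakly sequentially complete, in particular for reflexive spaces, $c_0$ and $C[0,1]$. It fails for $l^1$, as the indicators of $[n,\infty)$ in $l^\infty$ show, and likewise for $L^1[0,1]$.

Both theorems are proved in Section 4. We first reduce Theorem 2.2 to an approximation problem.

**Lemma 2.1** *Let $A$ be $(\varepsilon,\delta)$-regular, with $\delta\le\varepsilon$. Then every $D\in\mathcal C$ with $d(A,D)<\delta/4$ is $(2\varepsilon,\delta/4)$-regular.*

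**Proof.** Comparison of support functions shows that $D$ contains a ball of radius $3\delta/4$. Let $x\in W(D,\delta/4)$ and take $x'\in A$ within $\delta/4$ of $x$. Then $x'\in W(A,\delta)$, so some $(\varepsilon,\delta)$-strict point $a$ of $A$ lies within $\varepsilon$ of $x'$. Take $b\in D$ within $\delta/4$ of $a$. Then $\|x-b\|\le2\varepsilon$.

Every $y\in D\cap(b-K+\frac\delta4B)$ lies within $\delta/4$ of a point of $A\cap(a-K+\delta B)$. Hence $\|y-b\|\le\varepsilon+\delta/2\le2\varepsilon$. □

**Proposition 2.1** *Let $A\subset RB$ be $(\varepsilon,\delta(\varepsilon))$-regular for every $\varepsilon\in(0,1]$, where $0<\delta(\varepsilon)\le\varepsilon$. Then $SMin(A|K)\neq\emptyset$. Moreover, (a) and (b) of Theorem 2.2 hold for $A$ in place of $\Gamma(u)$, with error $3\varepsilon$ and $\rho=\delta(\varepsilon)/(4R+8)$.*

**Proof.** Write $\delta=\delta(\varepsilon)$. The set $W(A,\delta)$ is nonempty, and we claim that
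$$W(A,\delta)\subset SMin(A|K)+2\varepsilon B.\tag{1}$$
Put $\varepsilon_0=\varepsilon$, $\delta_n=\delta(\varepsilon_n)$ and $\varepsilon_{n+1}=\delta_n/4$. Given $x\in W(A,\delta)$, choose an $(\varepsilon_0,\delta_0)$-strict point $a_0$ within $\varepsilon$ of $x$. By Lemma 1.1 and regularity, we can successively choose $(\varepsilon_{n+1},\delta_{n+1})$-strict points $a_{n+1}\in a_n-K+\varepsilon_{n+1}B$.

For $m>n$ we have $a_m\in a_n-K+\frac{\delta_n}3B$, and so $\|a_m-a_n\|\le\varepsilon_n$. The limit $a$ of this sequence belongs to $a_n-K+\frac{\delta_n}2B$. Therefore
$$A\cap\big(a-K+\tfrac{\delta_n}2B\big)\subset a_n+\varepsilon_nB\subset a+2\varepsilon_nB .$$
So $a$ is strictly minimal and $\|a-x\|\le2\varepsilon$, which proves (1).

(a) Let $x\in Min(D|K')$. Since $\rho<\delta$, the set $D$ has interior. By Lemma 1.1, some norm-one functional $f'$, nonpositive on $K'$, attains its maximum over $D$ at $x$. We have $f'\le\rho$ on $K\cap B$. Weak\* separation then gives $f'\in P+\rho B^*$, where $B^*$ is the dual ball. Thus $\|f-f'\|\le2\rho$ for some $f\in P_1$. A point $x'\in A$ within $2\rho$ of $x$ satisfies
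$$f(x')\ge\sigma_A(f)-3\rho-4R\rho\ge\sigma_A(f)-\delta .$$
Now apply (1).

(b) Let $x\in Min(A|K)$. By Lemma 1.1 there is an $(\varepsilon,\delta)$-strict point $a$ within $\varepsilon$ of $x$. Take $b\in D$ within $2\rho$ of $a$, and $k'\in K'$ with $y=b-k'\in Min(D|K')$. Since $\|k'\|\le2R+2$, the vector $k'$ lies within $2\rho(2R+2)$ of a point of $K$. Any $y'\in A$ within $2\rho$ of $y$ therefore belongs to $a-K+\delta B$. Hence $\|y-x\|\le2\rho+2\varepsilon\le3\varepsilon$. □

## 3 Labelled families

**Definition 3.1** *A family $(x_i)$ in $Y$ is **labelled** if there are a bounded family $(\ell_i)$ in $P$ and a **margin** $\mu>0$ such that*
$$\ell_i(x_i)\ge\ell_j(x_i)+\mu\qquad(j\ne i).$$
*A family $(a_i)$ **can be labelled** if for every $r>0$ there is a labelled family $(x_i)$ with $\|x_i-a_i\|\le r$ for all $i$.*

Labelled families will supply uniformly exposed vertices, like those in Schachermayer's property $\alpha$ [15]. Here the vertices must approximate a prescribed dense family, and the exposing functionals must belong to $P$.

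**Theorem 3.1** *Let $Y$ be separable and let $P_1$ fail to be norm compact. If $K$ is normal, or if $Y^*$ contains no summing sequence, then every sequence in $B$ can be labelled.*

We need a lemma and two constructions.

**Lemma 3.1** *Suppose that $P$ contains two linearly independent functionals. If a bounded family splits into finitely many labelled classes, then it can be labelled.*

**Proof.** Let the family $(x_i)$ have classes $1,\dots,m$, with $\|\ell_i\|\le1$ and a common margin $\mu$. We may assume $r\le\mu/4$. Take independent $u,v\in P$. The map $T=(u,v):Y\to\mathbb R^2$ has a bounded linear right inverse.

Let $N$ be a large multiple of $m$, and put $\omega_c=(\cos\frac{2\pi c}N,\sin\frac{2\pi c}N)$ for $1\le c\le N$. Choose $c_i$, congruent modulo $m$ to the class of $i$, so that $\omega_{c_i}$ lies within $2\pi m/N$ of the direction of $Tx_i$. If $Tx_i=0$, any direction will do. For $N$ large and $t>0$ small, there are $y_i$ with
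$$\|y_i-x_i\|\le r,\qquad Ty_i=(|Tx_i|+t)\,\omega_{c_i}.$$

The functionals $g_i=u+v+\langle\omega_{c_i},T\,\cdot\,\rangle$ belong to $P$. If $c_i\ne c_j$, then $(g_i-g_j)(y_i)\ge t(1-\cos\frac{2\pi}N)$. If $c_i=c_j$ and $i\ne j$, then $g_i=g_j$ and $(\ell_i-\ell_j)(y_i)\ge\mu/2$. So $g_i+\eta\ell_i$ label $(y_i)$ when $\eta>0$ is small enough. □

**Proposition 3.1** *Let $f$ and all $f+h_n$ belong to $P$, where $(h_n)$ is weak\* null and $\|h_n\|\le2$. Suppose that for every $\Lambda$ there is $m$ such that $\|h_E\|>\Lambda$ for all admissible $E$ with $2m$ elements. Then every sequence $(a_i)$ in $B$ can be labelled.*

**Proof.** Fix $r\in(0,1]$ and take $m$ corresponding to $\Lambda=2+4/r$. For each admissible $E$ with $2m$ elements choose $y_E\in B$ with $h_E(y_E)>\Lambda$. Put $\beta=1/(16m)$.

*Step 1: raising prescribed coordinates.* Apply Ramsey's theorem to sets of $2m$ and of $2m+1$ integers. We obtain an infinite $M\subset[2m,\infty)$ such that, for $E\subset M$ and $n\in M$, the value $h_n(y_E)$ varies by at most $\beta$ once the position of $n$ relative to $E$ is fixed. A position is either one of the $2m$ places in $E$ or one of the $2m+1$ gaps.

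Fix one such set $E_0=\{e_1<\dots<e_{2m}\}$. Let $d_j=(h_{e_{2j}}-h_{e_{2j-1}})(y_{E_0})$ if this number is at least $1/m$, and $d_j=0$ otherwise. Then $\sum_j d_j>4/r$.

Choose an infinite $M'\subset M$ with at least $4m$ elements of $M$ before its first element and between any two of its elements. Let $n_1<\dots<n_q$ belong to $M'$, let $j_1<\dots<j_q$ satisfy $d_{j_l}>0$, and let $0\le b_l\le d_{j_l}$. We claim that some $z\in2B$ satisfies
$$|h_{n_l}(z)-b_l|\le2\beta\quad(l\le q),\qquad |h_n(z)|\le2\beta\quad\text{for all other }n\in M'.\tag{2}$$

Put $j_0=0$. For $G\subset\{1,\dots,q\}$ form a set $E^G$ from $q$ blocks. The $l$-th block consists of $2(j_l-j_{l-1})$ consecutive elements of $M$. Its last element is $n_l$ if $l\in G$, and its last but one is $n_l$ otherwise. After the final block add the next $2(m-j_q)$ elements of $M$.

Then $n_l$ has place $2j_l$ in $E^G$ if $l\in G$, and place $2j_l-1$ otherwise. The position of any other $n\in M'$ does not depend on $G$. Hence $z=y_{E^G}-y_{E^\emptyset}$ satisfies (2) with $b_l=d_{j_l}$ on $G$ and $b_l=0$ off $G$. Convex combinations of these vectors prove the claim.

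*Step 2: choosing the coordinates.* Put $\theta_0=2$, $\theta_j=\theta_{j-1}-rd_j/2$ and $\mu=r/(2m)$. Note that $\theta_m<0$. From now on $n$ ranges over $M'$. We treat $a_1,a_2,\dots$ in turn.

For $a=a_i$ start with $n_0=0$. Given $n_{l-1}$, the supremum below belongs to $[0,2]$, so we can define $j_l$ by
$$\theta_{j_l}<\sup_{n>n_{l-1}}h_n(a)\le\theta_{j_l-1}.$$
In particular $d_{j_l}\ge1/m$. Consider the nonempty set $\{n>n_{l-1}:h_n(a)>\theta_{j_l}\}$.

If it is finite, let $n_l$ be its largest element and continue. Then $j_{l+1}>j_l$. If it is infinite, choose $n_l$ in it, different from the final indices of $a_1,\dots,a_{i-1}$, and stop. The process stops after $q\le m$ steps.

The numbers $b_l=(\theta_{j_l-1}+\mu-h_{n_l}(a))/r$ belong to $[0,d_{j_l}]$. Take $z$ from (2) and put $x_i=a+rz$. Since $2r\beta=\mu/4$,
$$h_{n_l}(x_i)\ge\theta_{j_l-1}+\tfrac34\mu,\qquad h_n(x_i)\le\theta_{j_l-1}+\tfrac14\mu\quad(n>n_{l-1},\ n\ne n_l).\tag{3}$$
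For $n=n_{l'}$ with $l'>l$, we used $\theta_{j_{l'}-1}+\mu\le\theta_{j_l}+\mu\le\theta_{j_l-1}$.

*Step 3: the labels.* Put $w=\mu/96$ and $\ell_i=\sum_{l\le q}w^l(f+h_{n_l})\in P$. Suppose $i'\ne i$ has the same length $q$. The two lists of indices differ, say first at place $l$. By (3) and $|h_n(x_i)|\le6$,
$$(\ell_i-\ell_{i'})(x_i)\ge w^l(\mu/2-24w)\ge w^m\mu/4 .$$
Thus $(x_i)$ splits into at most $m$ labelled classes, and $\|x_i-a_i\|\le2r$. The hypotheses force the span of $P$ to be infinite dimensional, so Lemma 3.1 completes the proof. □

The second construction uses weak\* convergent trees, as in the theory of the Szlenk index.

**Proposition 3.2** *Suppose there is $C>0$ with the following property. For every $m$ there are an infinite $N\subset\mathbb N$, a set $J\subset\{1,\dots,m\}$ with $|J|\ge m/2$, and a bounded family $g_s\in P$, indexed by the sets $s\subset N$ with $|s|\le m$, such that*

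*(i) $g_{s\cup\{n\}}\to g_s$ weak\* as $n\to\infty$ in $N$, if $|s|<m$;*

*(ii) $\|g_s-g_\emptyset\|\le C$ if $|s|=m$;*

*(iii) $\|g_s-g_{s\setminus\{\max s\}}\|\ge1/4$ if $|s|\in J$.*

*Then every sequence $(a_i)$ in $B$ can be labelled.*

**Proof.** Fix $r>0$ and choose $m$ with $\tau=C/m\le r/120$.

If $(v_n)$ is bounded and weak\* null, $\|v_n\|\ge1/4$, and $F\subset Y^*$ is a finite dimensional subspace, then $\liminf\operatorname{dist}(v_n,F)\ge1/8$. Indeed, suppose $\|v_n-f_n\|\le c$ along a subsequence, with $f_n\in F$. We may assume $f_n\to f$. Then $\|f\|\le c$ by weak\* lower semicontinuity, and so $1/4\le2c$. Recall also that $\operatorname{dist}(v,F)$ is the norm of $v$ on the common kernel of $F$.

Enumerate the tree of sequences of positive integers of length at most $m$, so that each node $t$ comes after its parent $t^-$. Assign $\emptyset$ to the root. To every other node $t$ assign the set of $t^-$ together with one element $n\in N$ larger than all those used so far. Write $g_t$ for the corresponding functional. By the preceding paragraph, taking $n$ large, we can arrange the following:

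- if $|t|\in J$, there is $z_t\in B$ with $g_t(z_t)\ge1/10$ and $g_{t'}(z_t)=0$ for all earlier $t'$;
- $|(g_t-g_{t^-})(z_{t'})|\le1/(20m)$ for all earlier $t'$ with $|t'|\in J$.

Let $t\ne t'$ have the same length, belonging to $J$. Summing the increments along the branch to $t'$, from its last node earlier than $t$, gives $|g_{t'}(z_t)|\le1/20$.

Put $S_j(a)=\sup_{|t|=j}g_t(a)$. By (i), $S_j(a)$ is nondecreasing in $j$. By (ii), $S_m-S_0\le m\tau$ on $B$. So for each $i$ there is $j_i\in J$ with $S_{j_i}(a_i)\le S_{j_i-1}(a_i)+2\tau$. By (i), infinitely many nodes $t$ of length $j_i$ satisfy $g_t(a_i)>S_{j_i-1}(a_i)-\tau$. Choose such nodes $t_i$, all distinct, and put $x_i=a_i+rz_{t_i}$. If $i'\neq i$ and $j_{i'}=j_i$, then
$$(g_{t_i}-g_{t_{i'}})(x_i)\ge-3\tau+r/10-r/20\ge r/40 .$$
The span of $P$ is infinite dimensional by (i) and (iii), and Lemma 3.1 applies. □

**Proof of Theorem 3.1.** Take a weak\* convergent sequence in $P_1$ with no norm convergent subsequence. After scaling and passing to a subsequence, we obtain $f\in P$ and $f+h_n\in P$ with $(h_n)$ weak\* null, $1\le\|h_n\|\le2$, and $\|h_n-h_k\|\ge1/2$ for $n\neq k$.

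By Ramsey's theorem and diagonalization, as in [4], we may assume that for each $m$ the norms $\|h_E\|$ differ by at most $1$ over the admissible sets with $2m$ elements. If these norms are unbounded as $m$ varies, Proposition 3.1 applies. So assume $\|h_E\|\le\lambda$ for all admissible $E$. By hypothesis, either $(h_n)$ has a weakly convergent subsequence or $K$ is normal. In both cases we verify the assumptions of Proposition 3.2.

In the first case we may suppose that $(h_n)$ is weakly null. By Mazur's theorem, every tail has a convex combination of norm at most $1/m$. Choose $N$ so sparse that such a combination is supported between $2m$ and $\min N$, and another strictly between any two consecutive elements of $N$. Averaging $h_E$ over the odd places of $E$ gives $\|\sum_{n\in s}h_n\|\le\lambda+1$ for $s\subset N$ with $|s|=m$. Take $g_s=mf+\sum_{n\in s}h_n$ and $J=\{1,\dots,m\}$.

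If $K$ is normal, the Grosberg-Krein theorem (see [1]) gives $c$ such that every $g\in Y^*$ is a difference of two elements of $P$ of norm at most $c\|g\|$. Put $u_n=h_{2n}-h_{2n-1}$. For $s\subset(m,\infty)$ with $|s|=m$ write
$$\sum_{n\in s}u_n=p_s-q_s,\qquad p_s,q_s\in P,\qquad\|p_s\|,\|q_s\|\le c\lambda.\tag{4}$$
By separability and diagonalization, there is an infinite $N$ along which we can define $p_s=\lim_np_{s\cup\{n\}}$ and $q_s=\lim_nq_{s\cup\{n\}}$ in the weak\* topology, successively for $|s|=m-1,\dots,0$. Since $(u_n)$ is weak\* null, (4) remains true for these sets.

As $\|u_n\|\ge1/2$, at each nonempty $s$ one of the two families satisfies the inequality in (iii). By Ramsey's theorem we can shrink $N$ so that this family depends only on $|s|$. One family then serves on at least half of the levels, and it satisfies (ii) with $C=2c\lambda$. □

### 3.1 The spaces $l^\infty$ and $L^\infty$

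**Proposition 3.3** *For the nonnegative cone of $l^\infty$ or $L^\infty[0,1]$, the family of all points of the unit sphere can be labelled.*

**Proof.** Both spaces have cardinality $\mathfrak c$ and have the form $C(\Omega)$ with $\Omega$ compact. An independent family of $\mathfrak c$ subsets of $\mathbb N$ gives, in either space, $\pm1$-valued functions $z_\gamma$ which together map $\Omega$ onto $\{-1,1\}^{\mathfrak c}$. Lift the Haar measure to a probability $\nu$ on $\Omega$. The $z_\gamma$ are orthonormal in $L^2(\nu)$.

Index these functions by the nonroot nodes of a tree of height $m$ in which each nonterminal node has $\mathfrak c$ children. Put
$$g_t(x)=\int x\Big(-m+\sum_{\emptyset\ne t'\preceq t}z_{t'}\Big)d\nu .$$
Then $g_t\in P$ and $\|g_t-g_\emptyset\|\le\sqrt m$. On each level, $g_{t'}(z_t)$ equals $1$ if $t'=t$ and $0$ otherwise. By Bessel's inequality, for fixed $a$ and $t$ all but countably many children $t'$ of $t$ satisfy $g_{t'}(a)=g_t(a)$.

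The last paragraph of the proof of Proposition 3.2 now applies with $\tau=m^{-1/2}$ and $J=\{1,\dots,m\}$. Each point has $\mathfrak c$ available nodes, so distinct nodes can be chosen by transfinite recursion. □

## 4 Density problems

**Proposition 4.1** *Assume one of (i)-(iv) of Theorem 2.2, and let $R,\varepsilon>0$. There are $\delta>0$ and a continuous map $\Phi:\{A\in\mathcal C:A\subset RB\}\to\mathcal C$ such that each $\Phi(A)$ is $(\varepsilon,\delta)$-regular and $d(\Phi(A),A)\le\varepsilon$.*

**Proof.** We use Michael's theorem [11]: a lower continuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. It gives a continuous choice $c(A)\in A$. Replace $A$ by $\operatorname{cl}(A-c(A)+sB)$, with $s=\varepsilon/2$, and translate back at the end. After enlarging $R$, it suffices to treat sets with $sB\subset A\subset RB$.

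Let $\eta>0$ be small and put $r=\eta^3$. Constants denoted by $C$ depend only on $s$ and $R$. We construct $\Phi$ so that $d(\Phi(A),A)\le C\eta$ and $\Phi(A)$ is $(C\eta,\delta)$-regular, with $\delta$ independent of $A$. By Section 3, one of three cases occurs.

1. There is a labelled family $(x_i)$ within Hausdorff distance $r$ of the unit sphere. We take $\|\ell_i\|\le1$ and margin $\mu\in(0,1]$.
2. $K$ has a bounded base. Then $\ell(-k)\ge\alpha\|k\|$ on $K$ for some $\ell\in P_1$ and $\alpha>0$. We let $x_i$ run over the unit sphere and put $\ell_i=\ell$, $\mu=0$.
3. $P_1$ is norm compact.

*Cases 1 and 2.* Let $\gamma$ be the Minkowski functional of $A$, and put
$$p(x)=\max\{f(x):f\in P,\ \sigma_A(f)\le1\}.$$
Both functions are sublinear and $(1/s)$-Lipschitz. Define
$$N_i=\max\Big\{p(x_i)+r\ell_i(x_i),\ \frac{\gamma(x_i)}{1+\eta}\Big\},\qquad y_i=\frac{x_i}{N_i},\qquad\theta=\frac{1-r}{1+rR},$$
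$$\Phi(A)=\operatorname{cl}\operatorname{conv}\big(\theta A\cup\{y_i\}_i\big).$$
We have $1/C\le N_i\le C$ and $\theta A\subset\Phi(A)\subset(1+\eta)A$. Also $p\le1+Cr$ on $\Phi(A)$. Moving $A$ by $t$ in the Hausdorff metric changes $p$ and $\gamma$ by a factor of at most $1+t/s$. So the $y_i$ depend continuously on $A$, uniformly in $i$, and $\Phi$ is continuous.

Let $x\in W(\Phi(A),r)$. Rescale a corresponding functional $f\in P$ so that $\sigma_A(f)=1$. Then $f(x)\ge1-Cr$. Choose $b\in A$ with $f(b)\ge1-r$, and put $z=(1-\eta)x+\eta b$. Then
$$|p(z)-1|\le Cr,\qquad\frac{\gamma(z)}{1+\eta}\le1-\frac{\eta^2}2 .$$
Choose $x_i$ within $2r$ of $z/\|z\|$. Since $r=\eta^3$, for small $\eta$ the first term in the definition of $N_i$ is the larger one. It follows that $\|y_i-z\|\le Cr$ and $\|y_i-x\|\le C\eta$.

It remains to prove that $y_i$ is strict. Let $q$ attain the maximum defining $p(x_i)$, and put $F=q+r\ell_i\in P$. Then $\|F\|\le C$, $F(y_i)=1$, and $F\le1-r$ on $\theta A$. For $j\ne i$,
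$$F(x_j)\le p(x_j)+r\ell_j(x_j)-r\mu\le N_j-r\mu .$$
Consequently
$$r\mu\|y-y_i\|\le C(1-F(y))\tag{5}$$
holds on $\theta A$ and at every $y_j$. It defines a closed convex set, so it holds on $\Phi(A)$.

Let $y=y_i-k+v\in\Phi(A)$ with $k\in K$ and $\|v\|\le\delta$. Then $0\le1-F(y)\le C\delta+F(k)$. In Case 1, (5) gives $\|y-y_i\|\le C\delta/(r\mu)$. In Case 2, the inequality $F(k)\le-r\alpha\|k\|$ gives $\|y-y_i\|\le\delta+C\delta/(r\alpha)$. So $y_i$ is $(\eta,\delta)$-strict for a suitable $\delta\le\min\{r,\theta s\}$ independent of $A$ and $x$.

*Case 3.* Let $f_1,\dots,f_N$ be an $r$-net of $P_1$. Michael's theorem gives continuous choices $b_k(A)\in A$ with $f_k(b_k(A))\ge\sigma_A(f_k)-r$. Put $T_A\lambda=\sum_k\lambda_kb_k(A)$ for $\lambda\in\mathbb R^N$. Let $\Delta$ be the convex hull of $0$ and the coordinate unit vectors. Fix a strictly convex compact body $Q\supset(1+\eta)\Delta$ lying within $l^1$-distance $\eta$ of $(1+\eta)\Delta$. Define
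$$\Phi(A)=\operatorname{conv}(A\cup T_AQ).$$
This set is closed, depends continuously on $A$, and lies within $C\eta$ of $A$.

For $f\in P_1$ and small $\eta$,
$$\max f(T_AQ)\ge(1+\eta)(\sigma_A(f)-Cr)\ge\sigma_A(f)+\eta s/2 ,$$
and the norm of $f\circ T_A$ lies between $s/2$ and $R$. Consider the slice $\{y\in\Phi(A):f(y)\ge\sigma_{\Phi(A)}(f)-2\delta\}$. If $(1-t)T_A\lambda+ta$ belongs to it, where $\lambda\in Q$ and $a\in A$, then $t\le4\delta/(\eta s)$. For small $\delta$, the point $\lambda$ then maximizes $f\circ T_A$ on $Q$ up to $4\delta$.

By compactness and strict convexity of $Q$, the diameters of these slices tend to $0$ with $\delta$, uniformly in $A$ and $f$. If $x\in W(\Phi(A),\delta)$, then $\Phi(A)\cap(x-K+\delta B)$ lies in such a slice. Hence $x$ itself is $(\eta,\delta)$-strict for small $\delta$. □

**Proof of Theorem 2.2.** Let $\mathcal G_n$ consist of those $\Gamma\in\mathcal F(U)$ whose values are all $(1/n,\delta)$-regular for one $\delta>0$. Given any $\Gamma$, apply Proposition 4.1 with $\varepsilon\le1/(2n)$. By Lemma 2.1, $\Phi\circ\Gamma$ is an interior point of $\mathcal G_n$, and it lies within $\varepsilon$ of $\Gamma$. By Baire's theorem, $\bigcap_n\operatorname{int}\mathcal G_n$ is a dense $G_\delta$ set.

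For $\Gamma$ in this set, Proposition 2.1 applies to all the values with the same $R$ and the same function $\delta(\cdot)$. This gives nonemptiness, (a) and (b). Applying (a) in both directions shows that $d(\Gamma(u),\Gamma(u'))\le\rho$ implies $d(\mathcal M(u),\mathcal M(u'))\le\varepsilon$. □

### 4.1 Cones for which density fails

We begin with a necessary condition for stability.

**Lemma 4.1** *Let $Y$ be separable and infinite dimensional, let $\operatorname{int}K=\emptyset$, and let $A$ be stable. For every $\beta>0$ there is $\delta\in(0,\beta]$ such that each point of $W(A,\delta)$ lies within $\beta$ of a $(\beta,\delta)$-strict point.*

**Proof.** Put $\varepsilon=\beta/4$, take $\rho\le\varepsilon$ from Definition 1.1, and let $\delta=\rho/2$. Let $x\in W(A,\delta)$, with corresponding $f\in P_1$. Choose $x'$ within $2\delta$ of $x$ with $f(x')>\sigma_A(f)$. Then $x'$ is the unique maximizer of $f$ on $\operatorname{cl}\operatorname{conv}(A\cup\{x'\})$, so it is minimal there. By (a), some $m\in Min(A|K)$ lies within $2\varepsilon$ of $x$.

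Suppose that no point of $A\cap(m+2\varepsilon B)$ is $(4\varepsilon,\delta)$-strict. Let $(a_i)$ be a maximal $\delta$-separated subset of $A$; it is at most countable. If $\|a_i-m\|\le2\varepsilon$, choose $k_i\in K$ with $\|k_i\|>4\varepsilon-\delta$ and $\operatorname{dist}(a_i-k_i,A)\le\delta$. Otherwise put $k_i=0$.

Choose successively $t_i$ within $\delta/4$ of $a_i-k_i$, so that $\|t_i-t_j\|>\delta/20$ and $t_i\notin t_j\pm K$ for $j<i$. This is possible by Riesz's lemma and because $K$ is nowhere dense.

The set $D=\{t_i\}_i\cup\{t_i+k_i\}_i$ is a union of two separated sets, hence closed, and $d(A,D)\le\rho$. Its minimal points are exactly the $t_i$, and it has (DP). But $\|t_i-m\|>\varepsilon$ for all $i$, contrary to (b). □

**Theorem 4.1** *If $Y$ is separable and $Y^*$ contains a summing sequence, then there are a cone $K$ and a nonempty open subset of $\mathcal C$ containing no stable set.*

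**Proof.** *Step 1: the cone.* Subsequences, translates and nonzero multiples of a summing sequence are summing sequences. So we may take one, $(h_n)$, which is weak\* null and satisfies $y^{**}(h_n)\to1$ for some norm-one $y^{**}\in Y^{**}$.

For $z\in Y^{**}$ write $\hat z(k)=z(h_k)$. For a scalar sequence $e$ put
$$|e|_*=\sup_k|e(k)|+\sup\{|e_E|:E\text{ admissible}\}.$$
There is $H\ge1$ with $|\hat z|_*\le H\|z\|$. In particular $\hat z$ converges, since otherwise its alternating sums would be unbounded. For $z\in Y$ the limit is $0$.

Put $\beta=1/(64H)$. By Goldstine's theorem we can inductively pass to a subsequence of $(h_n)$ and choose $y_n\in B$ with
$$|\hat y_n(k)-1_{[1,n]}(k)|\le\beta2^{-k}\qquad\text{for all }n,k.$$
Choose $\varphi_n\in Y^*$ separating the points of $Y$, with $\|\varphi_n\|\le1/4$ and $\|\varphi_n\|\to0$. Put $\pi(z)=\sup_n|z(\varphi_n)|$. This seminorm is weak\* continuous on bounded subsets of $Y^{**}$. Define
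$$-K=\{x\in Y:\hat x\ge0,\ \pi(x)\le\hat x(1)\}.$$
The set $K$ is closed, convex and pointed. Its interior is empty, because $x-ty_n\notin-K$ for $t>0$ and large $n$.

For $x\in Y$ and $t>0$ we have
$$\hat x\ge-t,\quad\pi(x)\le t\quad\Longrightarrow\quad x\in-K+8tB.\tag{6}$$
Indeed, choose $0=n_{-1}<n_0<n_1<\dots$ with $\hat x(k)\ge-t2^{-l}$ for $k>n_{l-1}$, and put $v=\sum_{l\ge0}2^{-l}y_{n_l}$. Then $\|v\|\le2$, and $\hat v(k)\ge2^{-l}$ for $n_{l-1}<k\le n_l$. The point $x'=x+4tv$ satisfies $\hat x'\ge0$ and $\pi(x')\le3t\le\hat x'(1)$. This proves (6), and it also shows that $K\ne\{0\}$.

*Step 2: almost minimal points.* Let $A\in\mathcal C$ satisfy $d(A,\operatorname{cl}\operatorname{conv}\{y_n\}_n)<\beta$. Suppose that $A$ is stable, and take $\delta$ from Lemma 4.1.

The numbers $V_N=\sup_{x\in A}\min_{k\le N}\hat x(k)$ decrease to a limit $V\ge1-3H\beta$. Fix $N_0$ with $V_{N_0}\le V+\delta/4$. For $N\ge N_0$ choose $w_N\in A$ with $\hat w_N\ge V-\delta/4$ on $[1,N]$. Separation in $\mathbb R^{N_0}$ gives $g\in\operatorname{conv}\{h_1,\dots,h_{N_0}\}\subset P$ with $\sigma_A(g)\le V_{N_0}$. Since $\|g\|\ge g(y_{N_0})\ge1/2$, all convex combinations of the $w_N$ belong to $W(A,\delta)$.

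In the norm $|\cdot|_*$, the sequence $\hat w_N$ lies within $3H\beta$ of a finite convex combination of indicators $1_{[1,n]}$. Evaluation at $N$ shows that the terms with $n<N$ have total weight at most $7H\beta$. Replace them by $1_{[1,N]}$. As $|1_{[1,n]}|_*\le2$, we obtain a nonincreasing, finitely supported sequence $\psi_N$, equal to $1$ on $[1,N]$, with $|\hat w_N-\psi_N|_*\le31H\beta$.

*Step 3: choosing a strict point.* Put $\tau=\delta/24$, fix an integer $M\ge1/\tau$, and let $\kappa=\tau/(M+2)$. For every increasing sequence $s$ of $M$ integers, all at least $N_0$, choose a $(\beta,\delta)$-strict point $a_s$ within $\beta$ of $\frac1M\sum_{N\in s}w_N$. For shorter $s$, define $a_s\in Y^{**}$ recursively as the weak\* limit of $a_{(s,n)}$ along a fixed free ultrafilter. All these points belong to the weak\* closure of $A$.

Choose integers $k_0<n_1<k_1<\dots<n_M<k_M$, with $k_0\ge\max\{2M,N_0\}$, and write $z_j=a_{(n_1,\dots,n_j)}$. We choose $n_j$ so that
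$$|\hat z_j-\hat z_{j-1}|\le\kappa\ \text{ on }[1,k_{j-1}],\qquad\pi(z_j-z_{j-1})\le\kappa .$$
We choose $k_j$ so that, on $[k_j,\infty)$, the sequence $\hat z_j$ lies within $\kappa$ of its limit and, if $j\ge1$, $\psi_{n_j}$ vanishes.

The point $a=z_M\in A$ is $(\beta,\delta)$-strict, and $|\hat a|\le\tau$ on $[k_M,\infty)$. For every $j$,
$$\pi(z_j-a)<\tau,\qquad|\hat z_j-\hat a|\le\tau\ \text{ on }[1,k_j],\qquad|\hat z_j-\hat a(k_j)|\le\tau\ \text{ on }[k_j,\infty).\tag{7}$$
Moreover $\hat a=\psi+e$, where $\psi=\frac1M\sum_j\psi_{n_j}$ is nonincreasing, $\psi(k_j)=1-j/M$, and $|e|_*\le32H\beta=1/2$.

We claim that, for some $j$,
$$\hat a(k_j)\ge1/2\qquad\text{and}\qquad\hat a(k)\le\hat a(k_j)+\tau\quad\text{for all }k>k_j.\tag{8}$$
Start with $j_0=0$, which satisfies the first condition. Suppose $j_l$ satisfies the first condition but not the second. Take $p_l>k_{j_l}$ with $\hat a(p_l)>\hat a(k_{j_l})+\tau$. Then $p_l<k_M$. Let $j_{l+1}$ be the least $j$ with $k_j\ge p_l$.

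Between $p_l$ and $k_{j_{l+1}}$ the sequence $\psi$ drops by at most $1/M\le\tau$. Summing over the steps made so far gives
$$\hat a(k_{j_{l+1}})\ge1+e(k_0)+\sum_{i\le l}\big(e(k_{j_{i+1}})-e(p_i)\big)\ge1-|e|_*\ge1/2 .$$
Here the sum, after deleting pairs with equal indices, is an alternating sum over an admissible set. So $j_{l+1}>j_l$ again satisfies the first condition. The process must stop, which proves (8).

*Step 4: the contradiction.* For this $j$, (7) and (8) give $\hat z_j\ge\hat a-2\tau$ everywhere and $\hat z_j\ge1/2-\tau$ on $[k_M,\infty)$.

Fix an integer $Q\ge2H/\tau$. Since $z_j$ is in the weak\* closure of $A$, we can successively choose $b_1,\dots,b_Q\in A$ and integers $k_M=m_0<m_1<\dots<m_Q$ with
$$\pi(b_l-a)\le\tau,\qquad|\hat b_l-\hat z_j|\le\tau\ \text{ on }[1,m_{l-1}],\qquad|\hat b_l|\le\tau\ \text{ on }(m_l,\infty).$$
Let $b\in A$ be their average. On $[1,k_M]$ we have $\hat b\ge\hat a-3\tau$. For $k>k_M$, all but at most one of the numbers $\hat b_l(k)$ are at least $-\tau$, and each is at least $-2H$. So $\hat b(k)\ge-2\tau\ge\hat a(k)-3\tau$ there as well.

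By (6), $b\in a-K+\delta B$. However, $\hat b(k_M)-\hat a(k_M)\ge1/2-3\tau\ge1/4$, so $\|b-a\|\ge1/(4H)>\beta$. This contradicts the strictness of $a$. □

**Proof of Theorem 2.3.** Theorem 2.2 with a one-point space $U$ shows that (iii) implies (i). By Baire's theorem, (i) implies (ii). By Theorem 4.1, (ii) implies (iii). □

## 5 Concluding remarks

Theorem 2.2 covers the positive cone of every separable Banach lattice, and the nonnegative cones of $l^p$ and $L^p[0,1]$ for all $1\le p\le\infty$. In these spaces the density condition of [3] therefore holds for a generic closed bounded convex set, and examples such as that of [5] are exceptional in the sense of category. For generic properties of such sets without an ordering, see Georgiev [7].

If $K$ has a bounded base (Phelps [12]), or if $Y$ is reflexive, every member of $\mathcal C$ has (DP). In these cases each stable set is a point of Hausdorff continuity of $A\mapsto Min(A|K)$ on all of $\mathcal C$.

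Genericity and convexity are both needed in Theorem 2.2, already for $K=\mathbb R^2_+$ and $U=[-1,1]$. The minimal set of the segment joining $(0,0)$ to $(u,-1)$ is discontinuous at $u=0$. If only the two endpoints are kept, the discontinuity survives every small compact-valued perturbation, since there are minimal points near the origin for $u=1$ and none for $u=-1$.

Two questions remain open here. One is whether Theorem 2.2 holds for normal cones in all nonseparable spaces. The other is whether Theorem 4.1 remains true when Definition 1.1(b) is tested only on convex sets, since the set $D$ used in Lemma 4.1 is not convex.
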